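# A Short Proof of the Worst-Case Background Knowledge Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin, Kifer, Machanavajjhala, Gehrke and Halpern studied an attacker who sees a bucketized table and knows $k$ implications about it. They showed that the strongest such attacker needs only simple implications with a common consequent, and that the resulting disclosure is computable in polynomial time. We give a short, self-contained proof. One inclusion of events replaces their two reduction lemmas and the calculation that follows them. One two-branch recurrence replaces their two dynamic programs, and lowers the dependence on $k$ from $k^3$ to $k^2\log k$. We also prove in a few lines that merging buckets cannot increase disclosure.

## 1. Introduction

A hospital divides its patients into groups and reveals which diseases occur in each group, but not who has which. Say that Ed's group contains two cases of flu, two of lung cancer and one of mumps. An attacker who knows nothing else gives Ed a $2/5$ chance of having the flu. If she can rule out lung cancer for Ed, the chance rises to $2/3$. The hospital cannot tell which facts she holds, so it needs to know the most that any $k$ facts could reveal.

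Martin et al. [6], from whom this example is adapted, solved this problem when the facts are implications. Their argument first changes the consequents of the attacker's implications, then changes the antecedents, and then converts the resulting probability into a ratio. They minimize the ratio in three stages, using a product formula and two dynamic programs.

Our proof bounds the attacker's original formula directly. Choose one atom from each antecedent, and consider the tables in which these atoms and the attacker's guess are all false. Her knowledge is vacuously true in these tables, so she cannot exclude them, and she is wrong in every one of them. We bound their probability by dealing out the sensitive values one person at a time. The case of equality gives the worst attack.

Section 2 fixes the model, and Section 3 contains all the proofs. Section 4 works through an example. Section 5 compares the argument with earlier work, and Section 6 concludes.

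## 2. Framework

The model is that of [6]. A table assigns to each of $N$ people $p$ a sensitive value $t_p[S]$ from a finite domain. We write $[n]=\{0,\dots,n-1\}$.

### 2.1. Bucketization

A *bucketization* $\mathcal B$ partitions the people into $m$ buckets and publishes the members and the multiset of sensitive values of each bucket. All tables consistent with this information are equally likely. We write $\Pr$, or $\Pr_{\mathcal B}$, for this distribution.

Think of a bucket as a deck with one card per member, each card showing a sensitive value. The decks are shuffled independently, and each is dealt to the members of its bucket. Every consistent table arises from the same number of deals, so this produces the right distribution.

| Symbol | Meaning |
|---|---|
| $n_b$ | number of cards in bucket $b$ |
| $F_b(j)$ | number of cards showing one of the $j$ most frequent values in $b$ |
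| $q_b$ | $F_b(1)/n_b$ |

Ties between values are broken in a fixed way. We number the buckets so that $q_0\ge q_1\ge\dots\ge q_{m-1}$.

### 2.2. Background Knowledge

**Definition 1 (Implications).** An *atom* is a statement $t_p[S]=s$. A *basic implication* has a nonempty conjunction of atoms as its antecedent and a nonempty disjunction of atoms as its consequent. It is *simple* if each side is a single atom. The language $\mathcal L^k_{\rm basic}$ consists of the conjunctions of $k$ basic implications.

A shorter conjunction can be padded with tautologies $C\to C$, so we do not distinguish "$k$" from "at most $k$".

### 2.3. Disclosure

**Definition 2 (Maximum disclosure).** An *attack* is a pair consisting of an atom $C$ and a formula $\varphi\in\mathcal L^k_{\rm basic}$ with $\Pr(C\wedge\varphi)>0$. The *maximum disclosure* $D_k(\mathcal B)$ is the largest value of $\Pr(C\mid\varphi)$ over all attacks.

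The *odds against* an attack are

$$
r(C,\varphi)=\frac{\Pr(\neg C\wedge\varphi)}{\Pr(C\wedge\varphi)} .
$$

Since $\Pr(C\mid\varphi)=1/(1+r(C,\varphi))$, maximizing disclosure means minimizing these odds. Throughout, $K=k+1$.

## 3. Checking and Enforcing Privacy

Part (a) of the following theorem is Theorem 9 of [6]. Part (b) is the result of [6, Section 3.3], where the bound stated is $O(mk^3)$.

**Theorem 3 (Main theorem).** *Let $\mathcal B$ be a bucketization with $m$ buckets, and let $k\ge0$.*

*(a) The maximum disclosure is attained by $k$ simple implications with a common consequent. This remains true if $\Pr$ is any distribution on tables.*

*(b) The maximum disclosure, and implications of this form attaining it, can be computed in polynomial time. Once the frequencies are counted and sorted, $O(mK^2\log(K+1))$ arithmetic operations suffice.*

### 3.1. The special form

For a set $X$ of atoms, let $E_X$ be the event that every atom of $X$ is false.

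**Proof of Theorem 3(a).** Let $(C,\varphi)$ be an attack. Let $X$ be any set of at most $K$ atoms that contains $C$ and an atom from each antecedent of $\varphi$. On $E_X$ every antecedent fails, so $E_X$ implies $\neg C\wedge\varphi$. Hence

$$
r(C,\varphi)\ \ge\ \frac{\Pr(E_X)}{\Pr(C)} . \tag{1}
$$

Equality holds for the formula

$$
\varphi_{C,X}=\bigwedge_{A\in X\setminus\{C\}}(A\to C),
$$

because this formula is equivalent to $C\vee E_X$. So $(C,\varphi_{C,X})$ is at least as good an attack as $(C,\varphi)$. ∎

### 3.2. Computing the maximum disclosure

Suppose that some bucket has at most $K$ distinct values. Let $X$ consist of the atoms that assign these values to one fixed member of the bucket, and take any $C\in X$. Then $\Pr(E_X)=0$, so $\varphi_{C,X}$ gives disclosure $1$ and we are done.

For the rest of Section 3.2, assume that every bucket has more than $K$ distinct values.

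#### 3.2.1. The least odds

For $i\ge0$ and $j\ge1$ with $i+j\le K$, put

$$
w_b(i,j)=1-\frac{F_b(j)}{n_b-i}.
$$

This is positive, since $n_b-F_b(j)>K-j\ge i$.

**Definition 4 (Staircase).** A *staircase* gives each bucket $b$ a possibly empty list of positive integers $j_{b,0}\ge j_{b,1}\ge\cdots$, such that the entries of all the lists together sum to $K$. If $\beta$ is the first bucket with a nonempty list, the *cost* of the staircase is

$$
\frac1{q_\beta}\prod_{b,i}w_b(i,j_{b,i}).
$$

**Lemma 5.** *The least odds against an attack equal the least cost of a staircase.*

**Proof.** Given an attack $(C,\varphi)$, choose $X$ as in (1), adding atoms if necessary so that $|X|=K$. In each bucket $b$, list the people mentioned in $X$ as $p_{b,0},p_{b,1},\dots$, in nonincreasing order of the number $j_{b,i}$ of atoms that mention them. These numbers form a staircase.

Call a card *bad* for a person if dealing it to that person would make an atom of $X$ true. Deal to the listed people in order. Whatever was dealt earlier, $p_{b,i}$ receives a uniformly random one of the $n_b-i$ cards left in the deck, and at most $F_b(j_{b,i})$ of these are bad for $p_{b,i}$. Also, $C$ mentions a person in bucket $\beta$ or a later bucket. Therefore

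$$
\Pr(E_X)\ge\prod_{b,i}w_b(i,j_{b,i})
\qquad\text{and}\qquad
\Pr(C)\le q_\beta . \tag{2}
$$

By (1), the odds against the attack are at least the cost of the staircase.

Conversely, given a staircase, choose distinct people $p_{b,i}$ in each bucket $b$, one for each entry. Let $X$ consist of the $K$ atoms that assign to each $p_{b,i}$ one of the $j_{b,i}$ most frequent values in $b$. Let $C\in X$ assign to $p_{\beta,0}$ the most frequent value in $\beta$.

The lists are nonincreasing, so a card that is bad for $p_{b,i}$ is bad for every earlier person in that bucket. If none of those people received a bad card, then all $F_b(j_{b,i})$ cards that are bad for $p_{b,i}$ are still in the deck. Both parts of (2) are thus equalities, and $r(C,\varphi_{C,X})$ equals the cost of the staircase. ∎

#### 3.2.2. Finding the cheapest staircase

**Proof of Theorem 3(b).** Build the staircase entry by entry, taking the buckets in order. In state $(b,i,j,h)$, the current bucket $b$ has $i$ entries so far, its further entries must be at most $j$, and a total of $h\ge j$ remains to be placed. Either we append $j$ to the current list, or we lower the bound to $j-1$. The first entry of the staircase is the one appended when $h=K$, and we charge the factor $1/q_\beta$ to it.

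> **Algorithm 1:** $R(b,i,j,h)$
>
> 1. If $h=0$, return $1$.
> 2. If $b=m$, return $\infty$.
> 3. If $j=0$, return $R(b+1,0,h,h)$.
> 4. Let $w=w_b(i,j)$. If $h=K$, divide $w$ by $q_b$.
> 5. Return $\min\{\,R(b,i,j-1,h),\ \ w\cdot R(b,i+1,\min(j,h-j),h-j)\,\}$.

The sequences of choices that lead from $(0,0,K,K)$ to $h=0$ correspond exactly to the staircases, and the factors along a sequence multiply to its cost. By Lemma 5,

$$
D_k(\mathcal B)=\frac1{1+R(0,0,K,K)} .
$$

Recording the choices in line 5 gives a cheapest staircase, and the proof of Lemma 5 turns it into the required implications.

**Algorithm complexity.** In a reachable state, the $i$ entries of the current list are each at least $\max(j,1)$, so $i\le K/\max(j,1)$. Summing over $0\le j\le K$ gives $O(K\log(K+1))$ pairs $(i,j)$, and hence $O(mK^2\log(K+1))$ states. With memoization, each state takes $O(1)$ operations.

Every finite value computed is a product of at most $K+1\le N$ fractions with numerators and denominators at most $N$. Exact arithmetic therefore takes polynomial time. ∎

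The preliminary counting and sorting cost no more than reading the table. With values coded as integers up to $N$, radix sort does them in $O(N)$ operations, using the key $\lfloor N^2q_b\rfloor$ to order the buckets.

### 3.3. Finding a safe bucketization

Following [6], call $\mathcal B$ *$(c,k)$-safe* if $D_k(\mathcal B)<c$. Theorem 3 provides a test for safety. The search for safe bucketizations in [6] uses one further fact, which also has a short proof. For two bucketizations of the same table, write $\mathcal B\preceq\mathcal B'$ if $\mathcal B'$ is obtained by merging buckets of $\mathcal B$.

**Theorem 6 (Monotonicity [6]).** *If $\mathcal B\preceq\mathcal B'$, then $D_k(\mathcal B')\le D_k(\mathcal B)$.*

**Proof.** Deal the cards according to $\mathcal B$. Independently, choose a uniformly random permutation $\sigma$ of the people that preserves each bucket of $\mathcal B'$, and give each $p$ the card that was dealt to $\sigma(p)$. Whatever the first deal was, the result is a uniformly random deal for $\mathcal B'$.

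Let $\varphi^\sigma$ denote $\varphi$ with each $p$ renamed $\sigma(p)$. Renaming preserves atoms and the language $\mathcal L^k_{\rm basic}$. So for every attack $(C,\varphi)$ on $\mathcal B'$,

$$
\Pr\nolimits_{\mathcal B'}(C\wedge\varphi)
=\mathbb E_\sigma\Pr\nolimits_{\mathcal B}(C^\sigma\wedge\varphi^\sigma)
\le D_k(\mathcal B)\,\mathbb E_\sigma\Pr\nolimits_{\mathcal B}(\varphi^\sigma)
=D_k(\mathcal B)\Pr\nolimits_{\mathcal B'}(\varphi).
$$

Divide by $\Pr_{\mathcal B'}(\varphi)$. ∎

This proof does not use Theorem 3. It applies to every language of background knowledge that is closed under renaming people.

## 4. An Example

The running example of [6] has two buckets, with frequencies $(2,2,1)$ and $(2,1,1,1)$. The first is Ed's group from Section 1. Here $q_0=q_1=2/5$, and for $k=1$ there are five staircases.

| Bucket 0 | Bucket 1 | Cost | Disclosure |
|---|---|---|---|
| $(2)$ | empty | $1/2$ | $2/3$ |
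| $(1,1)$ | empty | $3/4$ | $4/7$ |
| empty | $(1,1)$ | $3/4$ | $4/7$ |
| $(1)$ | $(1)$ | $9/10$ | $10/19$ |
| empty | $(2)$ | $1$ | $1/2$ |

The maximum disclosure is $2/3$. It is attained by "Ed has lung cancer $\to$ Ed has the flu", which says that Ed does not have lung cancer. Section 2.3 of [6] gives the maximum as $10/19$, which is the value of the staircase that uses both buckets. This slip does not affect the theorems of that paper.

## 5. Related Work

Machanavajjhala et al. [5] introduced $\ell$-diversity to protect against attackers who can rule out sensitive values. Bucketization is the Anatomy method of Xiao and Tao [7]. Chen, LeFevre and Ramakrishnan [1] obtained fast algorithms for a multidimensional measure of background knowledge, which describes a different class of attackers from $\mathcal L^k_{\rm basic}$.

The closest work is that of Martin et al. [6]. Apart from the sharper running time, Theorems 3 and 6 are theirs. So are the ratio on the right of (1), which is their Formula (1), and the one-bucket product in (2) with its extremal atoms, which is their Lemma 12. We have assumed none of these results. The two arguments compare as follows.

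| Step | Martin et al. | This paper |
|---|---|---|
| Reach the special form and the ratio | Lemma 10 for consequents, Lemma 11 for antecedents, then a separate calculation | The single inequality (1) |
| Identify the best atoms | Lemma 12, then separate steps for the guess and for several buckets | One deal of the cards (Lemma 5) |
| Locate the guess | A flag and a case distinction in the dynamic program | Always the first bucket used |
| Optimize | Two dynamic programs, each with an inner loop | One recurrence with two branches |

The comparison is with the argument as published in [6], which defers the full proofs of its three lemmas and of monotonicity to a technical report (Cornell TR2006-2050). We have not examined that report, and we know of no later simplification.

Two of our techniques are standard elsewhere. The dealing argument is the row-by-row count behind the Jurkat–Ryser lower bound for permanents of $(0,1)$-matrices [3]. Its case of equality is the usual count of rook placements on a Ferrers board (see [2]). The proof of Theorem 6 is in the spirit of the principle that randomly post-processing a release should not weaken its privacy, which Kifer and Lin [4] take as an axiom.

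## 6. Conclusions

The worst-case theorem rests on two observations. An attacker cannot exclude a table in which all her antecedents fail. The tables in which she is also wrong are rarest when the atoms involved name nested sets of the most frequent values. The first observation holds for every distribution, so for any other sanitization method the worst case is still found by minimizing $\Pr(E_X)/\Pr(C)$ over sets $X$ of at most $k+1$ atoms and $C\in X$ with $\Pr(C)>0$. Only the second depends on bucketization.
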